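# Optimal Width for Robust Memorization in Every $\ell_p$ Norm: First Layers as Sparse Spherical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a ReLU network must be to fit $N$ labeled points in $\mathbb R^d$ and stay constant on an $\ell_p$ ball around each of them. Outside the Euclidean case, the known bounds differ by powers of $d$. We analyze the columns of the first layer as a code and obtain three results.

(i) For every $p\in[1,\infty]$, we determine the optimal robustness of width-$k$ networks up to a constant factor, provided $N>d$ and $\max\{d^{\Omega(1)},\log^5N\}\le k\le d/2$. In $\ell_\infty$, a robustness ratio $\rho\ge d^{-1/11}$ costs width $\Theta(d\min\{1,\rho\sqrt{\log N/\log d}\})$.

(ii) There is a transition at $p=2$. For $p>2$ and superpolynomial $N$, every fixed positive ratio forces width $(1-o(1))d$.

(iii) When the classes are separated in $\ell_2$, we close the polynomial gap left by Egosi, Yehudai and Shamir, for all $p\ge1$, up to logarithmic factors.

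## 1 Introduction

We determine the robustness that narrow ReLU networks can guarantee on arbitrary separated data. Constant width is enough to memorize any finite dataset [Park et al., 2021; Vardi et al., 2022]. This changes when the prediction must survive adversarial perturbations. A first layer with $k<d$ neurons has a kernel, and no later layer can distinguish two inputs that differ by an element of it.

Let $\delta$ be the smallest $\ell_p$ distance between differently labeled points. We ask for a network that outputs the correct label on the $\ell_p$ ball of radius $\rho\delta/2$ around every point. Every ratio $\rho<1$ is feasible at width slightly above $d$. The problem is to find the best ratio at width $k<d$.

Yu et al. [2024] show that ratios close to $1$ require width $d$ in $\ell_\infty$. Egosi et al. [2025] study the trade-off at smaller widths. They use a random projection and pass between norms by norm inequalities. Kim et al. [2025] prove $\rho\le\sqrt{k/d}$ for $p\ge2$ and $N>d$. For $p=2$ and $k\ge\log N$, these last two results match.

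For other norms they do not match. Egosi et al., whose main theorems measure separation in $\ell_2$, point out a gap of order $d^{1/2+|1/2-1/p|}$ between those theorems. For $\ell_\infty$ perturbations, the optimal ratio compares as follows, with constants omitted.

| Separation | Known lower bound | Known upper bound | This work |
|---|---|---|---|
| $\ell_\infty$ | $\sqrt k/d$ | $\sqrt{k/d}$ | $(k/d)\sqrt{\log d/\log N}$ |
| $\ell_2$ | $\sqrt k/d$ | $1/\sqrt d$ | $\min\{k/d,1/\sqrt d\}$, up to logarithms |

**Contributions.**

- **Optimal Robustness.** We prove matching bounds for all $p\in[1,\infty]$, with constants independent of $p$ (Theorem 2.1). They give the optimal $\ell_\infty$ width and the transition at $p=2$ (Corollaries 2.1 and 2.2).
- **Optimal First Layer.** One sparse random matrix, drawn without looking at the data, attains the optimal order in all these norms at once (Theorem 3.1).
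- **Euclidean Separation.** We determine the optimal ratio in the setting of Egosi et al. up to powers of $\log N$ (Theorem 2.2).

**Organization.** Section 2 states the bounds. Section 3 constructs the first layer. Section 4 discusses the scope of the results. Appendix A covers related work, and Appendix B contains the proofs.

**Notations.** Logarithms are natural. We write $\|E\|_{p\to q}$ for operator norms and $p'$ for the conjugate exponent of $p$. Throughout,
$$\kappa:=k/d,\qquad \alpha:=\log N/\log d,\qquad \bar p:=\max\{p,2\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend at most on the parameter $\gamma$ of Theorem 2.1.

## 2 Main Theory

We first reduce the problem to a question about matrices. We then bound the robustness of every matrix and state the matching results.

### 2.1 From Networks to First Layers

A network is an alternating composition of affine maps and coordinatewise ReLUs, with a real output. Its width is the size of its largest hidden layer. Its depth is unrestricted.

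**Definition 2.1 (Robust Memorization).** A dataset consists of distinct points $x_i\in\mathbb R^d$ with positive integer labels $y_i$, not all equal. Its separation is $\delta_p:=\min_{y_i\ne y_j}\|x_i-x_j\|_p$. A network *$\rho$-robustly memorizes* the dataset if it outputs $y_i$ whenever $\|x-x_i\|_p\le\rho\delta_p/2$.

**Definition 2.2 (Optimal Robustness and Width).** Let $\rho_p^\star(N,d,k)$ be the supremum of the $\rho$ for which every dataset of at most $N$ points is $\rho$-robustly memorized at width at most $k$. Let $k_p^\star(N,d,\rho)$ be the least width that suffices for a given $\rho$.

**Definition 2.3 (Feature Distance).** For a matrix $W$ with $d$ columns, let
$$|u|_{W,p}:=\min\{\|v\|_p: Wv=Wu\}.$$

Thus $|u|_{W,p}$ is the size of the smallest perturbation that $W$ cannot distinguish from $u$.

**Lemma 2.1 (Reduction).** Let $W\in\mathbb R^{k\times d}$, and consider the closed $\ell_p$ balls of radius $\sigma/2$ around the data points.

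(a) If $|x_i-x_j|_{W,p}\le\sigma$ for some pair with $y_i\neq y_j$, no network with first weight matrix $W$ is correct on all the balls.

(b) Otherwise, a network of width $k+2$ and depth $O(N^2)$ is correct on all of them.

*Proof.* See Appendix B.1. ∎

### 2.2 Upper Bounds on Robustness

Any first layer can be rescaled so that no input coordinate has more than average leverage. The following lemma is a case of the reweighting result of Cohen et al. [2015].

**Lemma 2.2 (Balanced Columns).** For every $W\in\mathbb R^{k\times d}$ there is a diagonal matrix $T$ with entries in $[0,1]$, and with $T_{ii}=1$ for some $i$, such that the orthogonal projection $P$ onto the row space of $WT$ satisfies $P_{jj}\le\kappa$ for all $j$.

**Proposition 2.1 (Limits of Narrow Networks).** Let $d\ge3$ and $k<d<N$. Datasets with two labels give the following bounds.

(a) If $p\le2$, then $\rho_p^\star\le\sqrt{2\kappa}$.

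(b) If $p\ge2$, then $\rho_p^\star\le\kappa^{1-1/p}$.

(c) If $p\ge2$ and $N\ge d^{6(s+1)}$ for an integer $1\le s\le d$, then
$$\rho_p^\star\le\frac{2}{1-\kappa}\,\kappa^{1-1/p}s^{1/p-1/2}.$$

*Proof Sketch.* The layer cannot distinguish $e_i$ from $TPe_i$, whose entries are at most $\kappa$ in absolute value. Adding $s$ suitable coordinates to $e_i$ reduces this bound to about $\kappa/\sqrt s$. A dataset of size $d^{O(s)}$ contains every such correction up to rounding. Appendix B.2 proves both statements. ∎

### 2.3 Optimal Robustness and Width

Define
$$R_p:=\kappa^{1-1/\bar p}\alpha^{1/\bar p-1/2}=\begin{cases}\sqrt{k/d},&1\le p\le2,\\[3pt] (k/d)^{1-1/p}\,(\log d/\log N)^{1/2-1/p},&2\le p\le\infty.\end{cases}$$

**Theorem 2.1 (Optimal Robustness).** For each $\gamma\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Suppose that
$$d\ge d_0,\qquad N>d,\qquad \max\{d^\gamma,\log^5N\}\le k\le d/2.\tag{2.1}$$
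Then $cR_p\le\rho_p^\star(N,d,k)\le17R_p$ for every $p\in[1,\infty]$.

**Corollary 2.1 (Optimal $\ell_\infty$ Width).** For all large $d$, all $N>d$ and all $\rho\in[d^{-1/11},1)$,
$$k_\infty^\star(N,d,\rho)\asymp d\,\min\Big\{1,\ \rho\sqrt{\log N/\log d}\Big\},$$
with absolute constants.

**Corollary 2.2 (Transition at $p=2$).** Fix $p$ and $\rho\in(0,1)$. Let $d\to\infty$ with $\log N/\log d\to\infty$.

(a) If $p>2$, then $k_p^\star=(1+o(1))d$.

(b) If $p\le2$ and $\log N\le d^{1/6}$, then eventually $k_p^\star\asymp\rho^2d$, with absolute constants.

*Proof.* Appendix B.5 derives all three statements from Proposition 2.1 and Theorem 3.1. ∎

Next we measure separation in $\ell_2$. Define $\rho^\star_{p,2}$ as in Definition 2.2, but with $\ell_p$ balls of radius $\rho\delta_2/2$. Put
$$R_{p,2}:=\begin{cases}\min\{1,\ \sqrt k\,d^{1/p-1}\},&1\le p\le2,\\[3pt] \min\{(k/d)^{1-1/p},\ k^{1/p}/\sqrt d\},&2\le p\le\infty.\end{cases}$$

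**Theorem 2.2 (Euclidean Separation).** There is an absolute constant $C$ such that, for $d\ge C$, $N\ge d^4$ and $C\log^2N\le k\le d/2$,
$$\frac{R_{p,2}}{C\log^3N}\le\rho^\star_{p,2}(N,d,k)\le C\sqrt{\log d}\;R_{p,2}.$$

*Proof.* See Appendix B.6. ∎

For $p=\infty$, no classifier can guarantee a ratio above $1/\sqrt d$. Theorem 2.2 comes within logarithmic factors of this limit at width $\sqrt d$. The earlier guarantee needs width nearly $d$.

## 3 A Sparse First Layer with Optimal Robustness

Assume (2.1), and set
$$m:=2\lceil10/\kappa\rceil,\quad K:=\lceil d/m\rceil,\quad n:=Km,\quad D:=\lceil6/\gamma\rceil,\quad s:=\lceil800\alpha/\gamma\rceil.$$
For large $d$ we have $k/22\le K\le k/20+1$, $K\ge d^{\gamma/2}$ and $d\le n\le2d$. We pad inputs with zeros to length $n$. Deleting the padding columns afterwards can only increase feature distances.

### 3.1 Sparse Spherical Codes

A column *touches* the rows in which it is nonzero.

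**Lemma 3.1 (Sparse Spherical Code).** For every integer $1\le r\le K^{1/8}$ there is a matrix $E_r$ with entries in $\{0,\pm1\}$, $n$ columns and at most $2K$ rows such that:

(i) every column has exactly $r$ nonzero entries, and every row has at most $rm$;

(ii) every set of $t\le K^{1/4}$ columns touches at least $(r-D)t$ rows;

(iii) $\|E_r\|_{p\to p}\le2m^{1-1/p}r^{\max\{1/p,\,1-1/p\}}$ for all $p\in[1,\infty]$.

*Proof.* See Appendix B.3. ∎

The columns of $E_r/\sqrt r$ are unit vectors whose pairwise inner products are at most $2D/r$ in absolute value. Increasing $r$ separates them better, but it also amplifies perturbations. We therefore use two values of $r$.

### 3.2 Achieving the Optimal Robustness

> **Algorithm 1.**
> 1. Split the $n$ coordinates into $K$ buckets of size $m$. Let $G\in\{0,1\}^{K\times n}$ compute the bucket sums.
> 2. Take $A:=E_{6D}$ and $B:=E_{\lceil\sqrt s\rceil}$.
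> 3. Draw a uniformly random signed permutation matrix $\Pi$.
> 4. Return the matrix $W$ obtained by stacking $G\Pi$, $A\Pi$ and $B\Pi$.

The output has at most $5K\le k-2$ rows.

**Theorem 3.1 (Optimal First Layer).** Assume (2.1), and fix a set $\mathcal U$ of at most $N^2$ vectors in $\mathbb R^d$. With probability at least $1-1/N$,
$$|u|_{W,p}\gtrsim R_p\|u\|_p\qquad\text{for all }u\in\mathcal U\text{ and all }p\in[1,\infty].$$

*Proof Sketch.* If most of the mass of $u$ lies outside its $s$ largest entries, then $G$ detects $u$. Otherwise $B$ detects those entries, unless they are canceled. Cancellation among the large entries requires a large $\ell_1$ norm, which $A$ detects. Cancellation by the small entries requires a large quantile of their bucket sums, which $G$ detects. The full argument is in Appendix B.4. ∎

## 4 Discussion and Conclusion

We have determined the trade-off between width and robustness in every $\ell_p$ norm over the range (2.1). The upper bound allows the network to depend arbitrarily on the data, while the matching first layer is oblivious. Adapting the first layer to the data therefore improves the worst-case ratio by at most a constant factor in this range.

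**Why Does $N$ Matter Only for $p>2$?** A larger dataset contains more corrections of each coordinate vector. They spread the perturbation needed to confuse two classes over more coordinates. At a given Euclidean length, spreading lowers the $\ell_p$ norm exactly when $p>2$.

**Limitations.** Theorem 2.1 does not cover $N\le d$, widths $d^{o(1)}$, or widths below $\log^5N$. Theorem 2.2 leaves logarithmic factors open. We have not optimized constants or depth, and we make no claim about training.

# Appendix

## A Related Works

**Robust Memorization.** Li et al. [2022], Yu et al. [2024] and Kim et al. [2025] bound the number of parameters. Kim et al. also show that $\ell_\infty$ ratios above $1/2$ require width $\min\{N-1,d\}$. The reduction to a linear map that keeps the balls disjoint is due to Egosi et al. [2025]. Our version of it uses the running maxima and minima of Hanin and Sellke [2017].

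**Sparse Embeddings.** The block $G\Pi$ is a balanced CountSketch [Charikar et al., 2002]. The matrices $E_r$ start from the block construction of Kane and Nelson [2014]. The collision count in Lemma B.3 adapts the expander argument of Berinde et al. [2008]; Allen-Zhu et al. [2015] study restricted isometries in other $\ell_p$ norms. Krahmer and Ward [2011] use random column signs to pass from sparse vectors to arbitrary ones. These embedding results control the lengths of images of selected vectors. We must also compare those images with the image of an entire $\ell_p$ ball.

**Other Techniques.** The greedy step in Proposition 2.1 is matching pursuit [Mallat and Zhang, 1993]. The stopping argument in Lemma B.2 follows Hoffmann-Jørgensen [1974].

## B Proofs of Main Text

We use the following published facts.

**(F1)** A bipartite graph of maximum degree at most $\Delta$ has an edge signing whose adjacency matrix has spectral norm at most $2\sqrt\Delta$ [Marcus et al., 2015].

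**(F2)** Let $a$ be a uniformly random permutation of a fixed list of reals. Let $F_1,F_2,\dots$ be nonnegative functions of disjoint sets of its coordinates, all nondecreasing or all nonincreasing. Then $\mathbb E\prod F_i\le\prod\mathbb EF_i$ [Joag-Dev and Proschan, 1983].

**(F3)** Let $X=\sum_l\varepsilon_la_l$, with independent uniform signs $\varepsilon_l$, and let $x\ge0$. The contraction, Lévy and Paley–Zygmund inequalities give the following [Ledoux and Talagrand, 1991].

- If $|a'_l|\le|a_l|$ for all $l$, then $\Pr(|\sum_l\varepsilon_la'_l|>x)\le2\Pr(|X|>x)$.
- $\Pr(\max_j|\sum_{l\le j}\varepsilon_la_l|>x)\le2\Pr(|X|>x)$.
- $\Pr(|X|\ge\|a\|_2/2)\ge3/16$.

### B.1 Proof of Lemma 2.1

(a) Choose $v$ with $Wv=W(x_i-x_j)$ and $\|v\|_p\le\sigma$. The points $x_i-v/2$ and $x_j+v/2$ have the same image under $W$, but require different outputs.

(b) Let $C_i$ be the image under $W$ of the $i$-th ball. These sets are compact and convex, and $C_i\cap C_j=\emptyset$ when $y_i\ne y_j$. For such a pair, choose an affine function $g_{ij}$ that is at least $y_i$ on $C_i$ and at most $0$ on $C_j$. When $y_i=y_j$, including $i=j$, set $g_{ij}\equiv y_i$. Then $\max_i\min_jg_{ij}(z)=y_l$ for all $z\in C_l$.

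To compute this function, use $k$ neurons to carry $z=Wx$. Use two more to carry a running minimum $a$ and a running maximum $b$. All values are bounded on the balls, so a large bias lets a ReLU copy them. Each update
$$a\leftarrow g_{ij}(z)-\mathrm{ReLU}(g_{ij}(z)-a),\qquad b\leftarrow a+\mathrm{ReLU}(b-a)$$
takes one layer, and the new value is an affine function of that layer. There are $O(N^2)$ updates and resets. ∎

### B.2 Proofs of Lemma 2.2 and Proposition 2.1

*Proof of Lemma 2.2.* Let $a_1,\dots,a_d$ be the columns of $W$. For $\epsilon>0$, minimize
$$F(x)=\log\det M(x)-(\kappa+\epsilon)\sum_jx_j,\qquad M(x):=\epsilon I+\sum_je^{x_j}a_ja_j^{\mathsf T},$$
over $x\in(-\infty,0]^d$. A minimizer exists because $F(x)\ge k\log\epsilon+(\kappa+\epsilon)\|x\|_1$.

At a minimizer, $\ell_j:=e^{x_j}a_j^{\mathsf T}M^{-1}a_j\le\kappa+\epsilon$, with equality if $x_j<0$. Since $\sum_j\ell_j\le k<(\kappa+\epsilon)d$, some $x_i$ equals $0$. By Cauchy–Schwarz,
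$$e^{x_j}\langle a_j,b\rangle^2\le(\kappa+\epsilon)\,b^{\mathsf T}Mb\qquad\text{for all }b\in\mathbb R^k.$$
Let $\epsilon\to0$ along a subsequence on which $i$ is fixed and each $e^{x_j/2}$ converges to some $T_{jj}$. In the limit, every $g=TW^{\mathsf T}b$ satisfies $g_j^2\le\kappa\|g\|_2^2$. Taking $g=Pe_j$ gives $P_{jj}\le\kappa$. ∎

*Proof of Proposition 2.1.* In each dataset below, the origin has label $1$ and all other points have label $2$. By Lemma 2.1(a), it suffices to find, for every $W\in\mathbb R^{k\times d}$, a nonzero data point with small feature distance.

(a) Let $d_1\in(d/2,d]$ be a power of two, and work in the first $d_1$ coordinates. Take the rows of a $\pm1$ Hadamard matrix, so that $\delta_p=d_1^{1/p}$. Let $P$ project onto the row space of the restriction of $W$. The average of $\|Pu\|_2^2$ over these rows $u$ is $\operatorname{tr}P\le k$. Hence some row satisfies
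$$|u|_{W,p}\le\|Pu\|_p\le d_1^{1/p-1/2}\sqrt k\le\sqrt{2\kappa}\,\delta_p.\tag{B.1}$$

(b) Take $e_1,\dots,e_d$, and let $T,i,P$ be given by Lemma 2.2. The vector $z=Pe_i$ satisfies $\|z\|_2^2\le\kappa$, $\|z\|_\infty\le\kappa$ and $WTz=We_i$. Therefore
$$|e_i|_{W,p}\le\|z\|_p\le\|z\|_\infty^{1-2/p}\|z\|_2^{2/p}\le\kappa^{1-1/p}.$$

(c) Take all $u\in d^{-2}\mathbb Z^d$ with at most $s+1$ nonzero entries and $1\le\|u\|_\infty\le d^2$. Together with the origin, there are at most $(d(2d^4+1))^{s+1}\le N$ points, and $\delta_p=1$.

With $T,i,P$ as in (b), start from $x=e_i$. While some $j\ne i$ has $|(Px)_j|>\kappa/\sqrt s$, subtract $\operatorname{sign}((Px)_j)\,e_j/\sqrt s$ from $x$. Each step changes $\|Px\|_2^2$ by
$$-2|(Px)_j|/\sqrt s+P_{jj}/s<-\kappa/s.$$
The initial value is at most $\kappa$, so there are at most $s$ steps. At the end, $z=Px$ satisfies $\|z\|_2^2\le\kappa$ and $|z_j|\le\kappa/\sqrt s$ for $j\ne i$. Also $|z_i|=|\langle Pe_i,z\rangle|\le\kappa$. Put
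$$\tilde u:=\frac{T(x-z_ie_i)}{1-z_i},\qquad v:=\frac{T(z-z_ie_i)}{1-z_i}.$$
Since $x-z\in\ker(WT)$, we have $W\tilde u=Wv$. The interpolation used in (b) gives
$$\|v\|_p\le\kappa^{1-1/p}s^{1/p-1/2}/(1-\kappa).$$

We have $\tilde u_i=1$. There are at most $s$ other nonzero entries, each of magnitude at most $\sqrt s/(1-\kappa)\le d^{3/2}$. Rounding them toward zero to multiples of $d^{-2}$ gives a data point $u$ with
$$\|u-\tilde u\|_p\le s^{1/p}d^{-2}\le\kappa s^{1/p-1/2}.$$
The claim follows from $|u|_{W,p}\le\|v\|_p+\|u-\tilde u\|_p$. ∎

### B.3 Proof of Lemma 3.1

Take $r$ groups of $q=\lfloor K/r\rfloor$ rows. Let every column choose one uniform row in each group, independently. Expose the $rt$ choices of a fixed set of $t\le K^{1/4}$ columns one at a time. Each repeats an earlier row with conditional probability at most $t/q$. The probability of at least $Dt$ repeats is at most
$$\binom{rt}{Dt}\Big(\frac tq\Big)^{Dt}\le\Big(\frac{2er^2t}{DK}\Big)^{Dt}\le K^{-Dt/2}.$$
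Since $K^{D/2}\ge d^{3/2}\ge3n$, a union bound over all sets has total at most $\sum_{t\ge1}3^{-t}<1$. Fix an outcome satisfying (ii).

Split every row into as few rows of at most $rm$ nonzero entries as possible. This adds at most $rn/(rm)=K$ rows, preserves (ii), and gives (i). Choose the signs by (F1). Then
$$\|E_r\|_{1\to1}=r,\qquad\|E_r\|_{2\to2}\le2\sqrt{rm},\qquad\|E_r\|_{\infty\to\infty}\le rm.$$
Riesz–Thorin interpolation on $[1,2]$ and on $[2,\infty]$ gives (iii). ∎

### B.4 Proof of Theorem 3.1

Fix a finite $p$ and a vector $u$ with $\|u\|_p=1$. Write $U=\Pi u$ and $S=\lfloor K^{1/4}\rfloor$. For large $d$, we have $s\le\log N\le(22K)^{1/5}$. Consequently
$$2s\le S,\qquad\max\{s^2,S\}\le\sqrt K/16,\qquad\max\{K^{-s/100},e^{-S/1000}\}\le N^{-4},$$
and both $6D$ and $\lceil\sqrt s\rceil$ are at most $K^{1/8}$. We call an event *likely* if it fails with probability at most $N^{-4}$.

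Rank the entries of $u$ by decreasing magnitude, breaking ties by index. For $t\in\{s,S\}$, let $\mathcal F_t$ record the positions and signs that $\Pi$ gives to the first $t$ entries. Given $\mathcal F_t$, the other coordinates of $U$ form a vector $\xi$. It is a uniform arrangement of the remaining entries, with independent uniform signs. Let $\eta_t:=\|\xi\|_\infty$.

Let $X$ be the sum of any $m$ coordinates of $\xi$. Its law depends on neither this choice nor $\mathcal F_t$. Define $Q_t$ as the least $Q\ge0$ with $\Pr(|X|>Q)\le K^{-1/2}$. Then also $\Pr(|X|\ge Q_t)\ge K^{-1/2}$.

We need three helper lemmas. The first bounds the bucket sums from below.

**Lemma B.1 (Detection).** For $\tau>0$, let $g(x)=\min\{|x|/\tau,1\}^p$ and $\vartheta=\mathbb Eg(X)$. With probability at least $1-e^{-K\vartheta/16}$,
$$\|GU\|_p^p\ge\tau^pK\vartheta/16.$$
In particular, it is likely that
$$\|GU\|_p\ge\max\{s^2,S\}^{1/p}\,Q_t.\tag{B.2}$$

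*Proof.* Condition on $\mathcal F_t$. At least $K/2$ buckets contain none of the first $t$ entries. For each such bucket $b$, let $X_b$ be its sum and $a_b$ its vector of magnitudes. Define
$$\psi(a):=\mathbb E_\varepsilon\,g\Big(\sum_l\varepsilon_la_l\Big),\qquad\psi^*(a):=\sup_{0\le a'\le a}\psi(a').$$
The function $\psi^*$ is nondecreasing, and (F3) gives $\psi\le\psi^*\le2\psi$. Using $e^{-x}\le1-x/2$ on $[0,1]$, and then (F2),
$$\mathbb Ee^{-\sum_bg(X_b)}\le\mathbb E\prod_b\big(1-\psi^*(a_b)/4\big)\le(1-\vartheta/4)^{K/2}\le e^{-K\vartheta/8}.$$
Markov's inequality and $\|GU\|_p^p\ge\tau^p\sum_bg(X_b)$ prove the first claim. If $Q_t>0$, take $\tau=Q_t$, so that $\vartheta\ge K^{-1/2}$. This gives (B.2), which is trivial when $Q_t=0$. ∎

The second lemma shows that the same quantile controls how much $\xi$ can cancel.

**Lemma B.2 (Interference).** Let $f$ be determined by $\mathcal F_t$, with $\|f\|_\infty\le\varphi$ and $\|f\|_1\le\varphi smK^{1/4}$. Then it is likely that
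$$|\langle f,\xi\rangle|\le\big(2\|f\|_1/m+2\varphi s\big)Q_t+\varphi s\eta_t/16.$$

*Proof.* Condition on $\mathcal F_t$ and drop the subscript $t$. We may assume $\varphi=1$ and $Q+\eta>0$.

Let $Y$ be the sum of $m/2$ coordinates of $\xi$, revealed one at a time. End a *run* as soon as the sum since the end of the previous run exceeds $Q$ in absolute value. If $J$ runs are completed, then
$$|Y|\le Q+J(Q+\eta).$$

Given the past at the start of a run, that run is completed with probability at most $2K^{-1/2}$. To see this, draw $m$ entries without replacement from the whole population underlying $\xi$, with fresh signs. At least $m/2$ of them have not been used before. Move the unused entries to the front, preserving their order. The first terms then have the law of the continuation, and the total has the law of $X$. Lévy's inequality, applied conditionally on the entries drawn, gives the bound. Hence $\Pr(J\ge j)\le(2K^{-1/2})^j$.

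Choose $\lambda$ with $e^{\lambda(Q+\eta)}=K^{1/4}$. Then
$$\mathbb Ee^{\lambda Y}\le e^{\lambda Q}\sum_{j\ge0}(2K^{-1/4})^j\le\exp(\lambda Q+4K^{-1/4}).$$

Sort the entries of $f$ by decreasing magnitude and cut them into chunks of size $m/2$, the last possibly shorter. Let $\varphi_c\le1$ be the largest magnitude in chunk $c$. Each $\varphi_{c+1}$ is at most the average magnitude in chunk $c$, so
$$\sum_c\varphi_c\le\nu:=1+2\|f\|_1/m\le3sK^{1/4}.$$
Averaging over the signs, and then applying (F2) and Jensen's inequality,
$$\mathbb Ee^{\lambda\langle f,\xi\rangle}=\mathbb E\prod_j\cosh(\lambda f_j\xi_j)\le\prod_c\mathbb Ee^{\lambda\varphi_cY}\le(\mathbb Ee^{\lambda Y})^\nu.$$
Thus $|\langle f,\xi\rangle|>\nu Q+(s/16)(Q+\eta)$ has probability at most $2e^{12s}K^{-s/64}\le K^{-s/100}$. ∎

For the third lemma, let $H$ be the set of positions in $U$ of the first $s$ entries. Let $h$ equal $U$ on $H$ and zero elsewhere.

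**Lemma B.3 (Large Entries).** Let $E=E_r$ be as in Lemma 3.1, and let $z\in[-1,1]^H$ be determined by $\mathcal F_s$. Then it is likely that
$$r\langle z,h\rangle\le r^{1-1/p}\|z\|_{p'}\|EU\|_p+5D\|h\|_1+\big(2r^2\|z\|_1+4Ds\big)Q_s.$$

*Proof.* Order $H$ by rank. Assign each row touched by $H$ to the first column $i\in H$ that touches it, and set $w_b=z_iE_{bi}$ on that row $b$. Set $w_b=0$ on all other rows. Let $f=E^{\mathsf T}w$. By Lemma 3.1(i),
$$\|w\|_\infty\le1,\qquad\|w\|_{p'}\le r^{1-1/p}\|z\|_{p'},\qquad\|f\|_1\le r^2m\|z\|_1.$$
We bound $\langle f,U\rangle=\langle w,EU\rangle$ from below in three parts.

*Coordinates in $H$.* Let $c_i$ count the rows of column $i$ assigned to earlier columns. Then $|f_i-rz_i|\le2c_i$. By Lemma 3.1(ii), the first $j$ values of $c_i$ sum to at most $Dj$ for every $j$. Summation by parts gives $\sum_ic_i|h_i|\le D\|h\|_1$. Therefore
$$\langle f,h\rangle\ge r\langle z,h\rangle-2D\|h\|_1.$$

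*Coordinates that overlap most with $H$.* For $j\notin H$, let $c_j$ count the rows touched by both $j$ and $H$, so $|f_j|\le c_j$. Let $H'$ consist of the $s$ indices outside $H$ with the largest $c_j$. Lemma 3.1(ii), applied to $H\cup H'$, gives
$$2s(r-D)\le rs+\sum_{j\in H'}(r-c_j).$$
Hence $\sum_{j\in H'}c_j\le2Ds$. Since $s\eta_s\le\|h\|_1$, these coordinates contribute at most $2D\|h\|_1$ in absolute value.

*Remaining coordinates.* Here $|f_j|\le2D$, by the choice of $H'$. Also $\|f\|_1\le smK^{1/4}$. By Lemma B.2 with $\varphi=2D$, their contribution is likely to have absolute value at most
$$\big(2r^2\|z\|_1+4Ds\big)Q_s+D\|h\|_1/8.$$

Add the three estimates and apply Hölder's inequality to $\langle w,EU\rangle$. ∎

*Proof of Theorem 3.1.* Put $\mu:=m^{1-1/p}|u|_{W,p}$ and $r:=\lceil\sqrt s\rceil$. Each block $E\in\{G,A,B\}$ satisfies $\|EU\|_p\le\|E\|_{p\to p}|u|_{W,p}$. Since $\|G\|_{p\to p}=m^{1-1/p}$, Lemma 3.1(iii) gives
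$$\|GU\|_p\le\mu,\qquad\|AU\|_p\lesssim\mu,\qquad r^{-1/p}\|BU\|_p\lesssim s^{1/2-1/\bar p}\mu.\tag{B.3}$$
We claim that, outside an event of probability $3N^{-4}$,
$$\mu\gtrsim m^{1/\bar p-1/p}\,s^{1/\bar p-1/2}.\tag{B.4}$$
Both factors on the right are at most $1$. Since $m\asymp1/\kappa$ and $s\asymp\alpha$, the claim implies $|u|_{W,p}\gtrsim R_p$.

Give the entry $u_j$ mass $|u_j|^p$. The total mass is $1$, so one of the following cases holds.

**Case 1: the entries of rank above $S$ have mass at least $1/4$.** Take $t=S$. Let $a$ be the magnitudes of $m$ coordinates of $\xi$, and let $Z=S\|a\|_p^p$. Each summand $Sa_l^p$ is at most $1$, and $S/(4K)\le\mathbb EZ\le2S/K\le1$. By (F2), $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2\le2\mathbb EZ$. Hence
$$\mathbb E\min\{Z,1\}\ge\mathbb E(Z-Z^2/4)\ge S/(8K).$$

Apply Lemma B.1 with $\tau=\frac12m^{1/\bar p-1/p}S^{-1/p}$. Since $\|a\|_2\ge m^{1/\bar p-1/p}\|a\|_p$, fact (F3) shows that $g(X)\ge\min\{Z,1\}$ with conditional probability at least $3/16$. Thus $K\vartheta/16\ge3S/2048$. It is therefore likely that $\mu\ge\|GU\|_p\gtrsim m^{1/\bar p-1/p}$.

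**Case 2: the entries of ranks $s+1,\dots,S$ have mass at least $1/4$.** Place the first $S$ entries one at a time. Each lands in an occupied bucket with conditional probability at most $2S/K$. The probability that at least $s/16$ do so is at most $(2S^2/K)^{s/16}\le N^{-4}$. Otherwise, at most $s/8$ of these $S$ entries share a bucket with another one.

Each entry of rank above $s$ has mass at most $1/s$. So the entries of ranks $s+1,\dots,S$ that share no bucket in this way have total mass at least $1/8$. For each of them, with position $j$ and bucket $b$, set $w_b=\operatorname{sign}(U_j)|U_j|^{p-1}$. Set $w_b=0$ elsewhere. With $\varphi=s^{1/p-1}$,
$$\|w\|_{p'}\le1,\qquad\|w\|_\infty\le\varphi,\qquad\|w\|_1\le\min\{\varphi S,S^{1/p}\}.$$
Apply Lemma B.2 with $t=S$ to the restriction of $G^{\mathsf T}w$ to the coordinates of $\xi$. Since $\eta_S\le s^{-1/p}$,
$$\|GU\|_p\ge\langle w,GU\rangle\ge\tfrac18-4S^{1/p}Q_S-\tfrac1{16}.$$
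Together with (B.2), this gives $\mu\ge\|GU\|_p\ge1/80$.

**Case 3: $\|h\|_p^p\ge1/2$.** By (B.2) and (B.3), $Q_s\le s^{-2/p}\mu$. First apply Lemma B.3 to $A=E_{6D}$ with $z=\operatorname{sign}(h)$. Its left side is $6D\|h\|_1$, so
$$\|h\|_1\lesssim s^{1-1/p}\|AU\|_p+sQ_s\lesssim s^{1-1/p}\mu.$$
Next apply it to $B$ with $z_i=\operatorname{sign}(h_i)|h_i|^{p-1}$. Here $\langle z,h\rangle\ge1/2$, $\|z\|_{p'}\le1$ and $\|z\|_1\le s^{1/p}$. Dividing by $r\asymp\sqrt s$ gives
$$1\lesssim r^{-1/p}\|BU\|_p+s^{-1/2}\|h\|_1+s^{1/2+1/p}Q_s\lesssim s^{1/2-1/\bar p}\mu.$$

Each case uses at most three likely events. This proves (B.4).

Finally, let $\ell=\lceil\log d\rceil$. Take a union bound over the nonzero $u\in\mathcal U$ and over $1/p\in\{1/\ell,2/\ell,\dots,1\}$. The failure probability is at most $3\ell/N^2\le1/N$. Changing $1/p$ by at most $1/\ell$ changes the $\ell_p$ norm on $\mathbb R^d$, and hence the feature distance, by a factor of at most $e$. The same holds for $R_p$, because $1\le\alpha/\kappa\le d$. The bound therefore extends to all $p\in[1,\infty]$. ∎

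### B.5 Proofs of Theorem 2.1 and Its Corollaries

*Proof of Theorem 2.1.* For the lower bound, apply Theorem 3.1 to the differences $x_i-x_j$, and then apply Lemma 2.1(b).

For $p\le2$, the upper bound is Proposition 2.1(a). For $p\ge2$, $k\le d/2$ and any $1\le\beta\le\min\{\alpha,d\}$, we have
$$\rho_p^\star\le17\kappa^{1-1/p}\beta^{1/p-1/2}.\tag{B.5}$$
If $\beta<18$, this follows from part (b) of that proposition. Otherwise it follows from part (c) with $s=\lfloor\beta/6\rfloor-1\ge\beta/18$, since $4\sqrt{18}<17$. Under (2.1) we may take $\beta=\alpha$. ∎

In the next two proofs, $c\le1$ is the constant of Theorem 2.1 for $\gamma=1/2$. Lemma 2.1(b) with $W=I$ always gives $k_p^\star\le d+2$.

*Proof of Corollary 2.1.* If a width $k\le d/2$ suffices, then (B.5) with $\beta=\min\{\alpha,\rho^{-2}\}$ gives $k\ge\frac d{17}\min\{1,\rho\sqrt\alpha\}$. Larger widths satisfy this bound trivially.

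Conversely, let $k=\lceil2\rho d\sqrt\alpha/c\rceil$. If $k>d/2$, width $d+2$ has the claimed order. Otherwise $\alpha\le\rho^{-2}$, so $k\ge\alpha^5\rho^{10}d\ge\alpha^5d^{1/11}\ge\log^5N$ for large $d$. Also $k\ge\sqrt d$. Theorem 2.1 now gives $\rho_\infty^\star\ge2\rho$. ∎

*Proof of Corollary 2.2.* For (a), take $s=\min\{d,\lfloor\alpha/6\rfloor-1\}$, which tends to infinity. If a width $k<d$ suffices, Proposition 2.1(c) gives $1-\kappa\le2s^{1/p-1/2}/\rho\to0$.

For (b), Proposition 2.1(a) gives $k_p^\star\ge\rho^2d/2$. By Theorem 2.1, width $\lceil4\rho^2d/c^2\rceil$ suffices when it is at most $d/2$. Otherwise $d+2\lesssim\rho^2d$. ∎

### B.6 Proof of Theorem 2.2

We use three more standard facts [Vershynin, 2018].

- **VC approximation.** For every distribution on $\mathbb R^d$, some multiset of $O(d/\epsilon^2)$ points of its support estimates the probability of every halfspace within $\epsilon$.
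- **Johnson–Lindenstrauss.** Fix a unit vector $u\in\mathbb R^m$. A random rank-$t$ orthogonal projection maps it to a vector of length at least $\frac12\sqrt{t/m}$ with probability $1-2e^{-\Omega(t)}$. A standard Gaussian matrix with $t$ rows gives length at least $\frac12\sqrt t$ with the same probability.
- **Chevet's inequality.** For $p\le2$, a standard Gaussian $t\times d$ matrix satisfies $\mathbb E\|W\|_{p\to2}\lesssim\sqrt t+\mathbb E\|g\|_{p'}$, where $g\sim\mathcal N(0,I_d)$.

**Upper bound, $p\le2$.** The dataset $\{0,e_1\}$ gives $\rho^\star_{p,2}\le1$. The Hadamard dataset has $\delta_2=\sqrt{d_1}$, so (B.1) gives $\rho^\star_{p,2}\le\sqrt{2k}\,d^{1/p-1}$.

**Upper bound, $p\ge2$.** The dataset of Proposition 2.1(b) has $\delta_2=1$ and gives $\rho^\star_{p,2}\le\kappa^{1-1/p}$.

For the other term, apply VC approximation with $\epsilon=1/(8d)$ to the uniform distribution on $\{\pm1\}^d$. Label the resulting $O(d^3)$ vectors $2$ and the origin $1$. This dataset has at most $N$ points, and $\delta_2=\sqrt d$.

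Let $P$ project onto the row space of a given $W$, and put $\lambda=\sqrt{2\log(8d)}$. By Hoeffding's inequality, each of the $2d$ events $\pm(Pu)_j>\lambda\sqrt{P_{jj}}$ has probability at most $1/(8d)$. Together they therefore cover at most half of the multiset. Any remaining data point $u$ satisfies $\|Pu\|_\infty\le\lambda$ and $\|Pu\|_2\le\lambda\sqrt k$. Hence $|u|_{W,p}\le\lambda k^{1/p}$, as required.

For the lower bounds, put $L=\log N$. By Lemma 2.1(b), it suffices to find a matrix with at most $k-2$ rows such that $|u|_{W,p}\gtrsim R_{p,2}/L^3$ for $N^2$ given vectors with $\|u\|_2=1$.

**Lower bound, $p\le2$.** Take a Gaussian matrix. With positive probability, $\|Wu\|_2\gtrsim\sqrt k$ for all the given vectors, and $\|W\|_{p\to2}\lesssim\sqrt k+d^{1-1/p}\sqrt{\log d}$. Now use $|u|_{W,p}\ge\|Wu\|_2/\|W\|_{p\to2}$.

**Lower bound, $p\ge2$.** There are at most $L$ powers of two $n\le d$. Let $u_n^*$ be the $n$-th largest magnitude in $u$. Summing over these scales gives $1\le\sum_nn(u_n^*)^2$. So at some scale $n$, at least $n$ entries have magnitude at least $(nL)^{-1/2}$. Call these entries large.

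Give each scale $k'=\lfloor(k-2)/L\rfloor$ rows. For a large absolute constant $C_1$, draw a uniform set $J_n$ of
$$d_n:=\min\big\{d,\ \max\{k',\lceil C_1dL/n\rceil\}\big\}$$
coordinates. By the hypergeometric Chernoff bound, $J_n$ contains at least $nd_n/(2d)$ large entries, except with probability $N^{-3}$.

If $d_n=k'$, let the rows copy the coordinates in $J_n$. Then
$$|u|_{W,p}\ge\Big(\frac{nk'}{2d}\Big)^{1/p}(nL)^{-1/2}\gtrsim\frac{k^{1/p}}{L\sqrt d}.$$

If $d_n>k'$, put $t=\lceil C_1L\rceil$, which is at most $k'$ when $C$ is large. Split $J_n$ into $\lfloor k'/t\rfloor$ groups, padded to the common size $m=\lceil d_n/\lfloor k'/t\rfloor\rceil$. Then $t\le m\lesssim L^3/(\kappa n)$. Apply a random rank-$t$ projection to each group, and fix a group that contains a large entry. Except with probability $N^{-3}$, its projection has length at least $\frac12\sqrt{t/(mnL)}$.

Every $v$ with $Wv=Wu$ has at least this Euclidean norm on that group. Therefore
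$$|u|_{W,p}\gtrsim m^{1/p-1}n^{-1/2}\gtrsim\Big(\frac{\kappa n}{L^3}\Big)^{1-1/p}n^{-1/2}\ge\frac{\kappa^{1-1/p}}{L^3}.$$
A union bound over the $N^2$ vectors finishes the proof. ∎
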